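# Scaling of Minimal Joule Losses in Idealized Crossbars of Threshold-Type Memristive Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the least Joule heat needed to write an arbitrary pattern into a passive $N\times N$ memristive crossbar. The model has identical noiseless first-order threshold devices of the VTEAM type, resistance-free wires, known initial states, and bounded voltages of unrestricted waveform. Conventional half-bias writing dissipates a heat of order $N^3$. The optimum is governed by the threshold exponent $\alpha$ and the ratio of the two window functions. On a suitable fixed working range of states, each device is amplifying, neutral, or contracting. The shortest worst-case writing times are of order $\ln N$, $\sqrt N$, and $N$, respectively. The minimal heat is of order $N^2\ln N$ for amplifying devices and $N^{2+\min(\alpha,1)/2}$ for neutral devices. For contracting devices, it is of order $N^{2+\alpha/2}$ if $\alpha<2$ and $N^3/\ln N$ if $\alpha\ge2$. We also find the order of the minimal heat for every deadline above a constant multiple of the shortest time. The lower bounds cover all driving protocols and all but an exponentially small fraction of binary patterns.

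## I. Introduction

Low-power memristive switching can be studied for one device or for a whole array. Slipko and Pershin [1] treated the first problem by optimal control. Their work has been extended to general first-order devices [2] and to programming through dynamical attractors [3].

The array problem is named in [1] as a direction for future research. In a passive crossbar, $N^2$ devices share $2N$ wires, so a pulse heats many cells that it does not switch. The usual $V/2$ scheme spends a heat of order $N^3$ on a typical pattern, whether it proceeds cell by cell or row by row. Earlier array studies compare and combine prescribed bias schemes [4] or construct writing algorithms [5]. We know of no earlier determination of the minimal heat over all protocols.

We consider voltage-controlled devices described by
$$I=V/R_M(x,V),\qquad \dot x=g_+(V)\,w_+(x)-g_-(V)\,w_-(x). \tag{1}$$
The memristance $R_M$ lies between two positive constants. The state $x$ lies in $[0,1]$ and stops at an endpoint when its velocity points outward. The windows $w_\pm\in C^1[0,1]$ are positive on $(0,1)$, and
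$$w_+(0)>0,\qquad w_-(1)>0. \tag{2}$$
The rates are $g_\pm(V)=\gamma_\pm(\pm V-\theta_\pm)$, with thresholds $\theta_\pm>0$. The functions $\gamma_\pm(d)$ vanish for $d\le0$, are $C^1$ for $d>0$, and satisfy
$$\gamma_\pm(d)\asymp d^{\alpha_\pm},\qquad |\gamma_\pm'(d)|\lesssim d^{\alpha_\pm-1} \tag{3}$$
for bounded $d>0$. Here $\alpha_\pm>0$, and we put $\alpha=\min(\alpha_+,\alpha_-)$. Exact power laws give the VTEAM model [6]. The threshold model of [1] has $w_\pm=1$ and $\alpha_\pm=1$.

Data are stored in a fixed working range $J=[x_L,x_H]$, where $0<x_L<x_H<1$. We call the device

- **amplifying** if $(w_+/w_-)'>0$ on $J$;
- **neutral** if $w_+/w_-$ is nonincreasing on $(0,1)$ and constant on a neighborhood of $J$;
- **contracting** if $w_+/w_-$ is strictly decreasing on $(0,1)$.

Every device has exactly one of these types for a suitable $J$, and we assume that $J$ is so chosen. Condition (2) will not be used for neutral devices. The influence of windows on the fixed points of a single pulse-driven device was established in [7].

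A *protocol* consists of measurable row and column potentials $u_i(t)$ and $v_j(t)$. The cell voltages $V_{ij}=u_i-v_j$ must obey $|V_{ij}|\le V_{\max}$, where $V_{\max}>\theta_\pm$. Floating lines and feedback are covered, since we may take the potentials that actually occur. The Joule heat is
$$Q=\sum_{i,j}\int \frac{V_{ij}^2}{R_M(x_{ij},V_{ij})}\,dt. \tag{4}$$
For initial and target states in $J^{N\times N}$, take the infimum of $Q$ over protocols that connect them exactly within time $T$. Let $Q_{opt}(N,T)$ be the supremum of this cost over the two states. The value $T=\infty$ means that there is no deadline. The symbols $\lesssim$, $\asymp$, $c$, and $C$ involve positive constants depending only on the device, $J$, and $V_{\max}$.

Our main result, Theorem 3, is that the shortest worst-case writing time is of order $\tau_N$, and that $Q_{opt}(N,T)\asymp N^2q(N,T)$ for large $N$ and all $T\ge C\tau_N$. Table I gives $\tau_N$ and $q$.

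**Table I. Shortest time and minimal heat per cell.**

| Device | $\tau_N$ | $q(N,T)$ |
|---|---|---|
| Amplifying | $\ln N$ | $\ln N$ |
| Neutral, $\alpha\ge1$ | $\sqrt N$ | $\sqrt N$ |
| Neutral, $\alpha<1$ | $\sqrt N$ | $N^{\alpha/2}+\sqrt N\,(\sqrt N/T)^{(1-\alpha)/(1+\alpha)}$ |
| Contracting, $\alpha<2$ | $N$ | $N^{\alpha/2}+N\,(N/T)^{2/\alpha-1}$ |
| Contracting, $\alpha\ge2$ | $N$ | $N/\ln\min(N,T/N)$ |

Several ingredients come from other fields. Parallel outer-product pulses are used in analog neural network training [8], where asymmetric switching is a known obstacle [9]. A ratio $\sqrt N$ of row to column voltages appears in display multiplexing [10]. The control energy needed by two agents to realize a matrix of outputs was studied for bilinear systems in [11]. Our protocols use matrix decompositions going back to Lupanov [12] and Littlewood [13]. Our lower bounds adapt Maurey's sampling method [14] and randomized telescoping sums [15].

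Sec. II constructs the protocols, and Sec. III derives limits on all protocols. Sec. IV combines the two and gives examples. A discussion and a conclusion follow.

## II. Low-loss writing protocols

### A. State coordinate and elementary pulses

Choose the voltage unit so that $V_{\max}=1/2$. In the coordinate $y=\int_{x_L}^x dx'/(w_++w_-)$, the state equation becomes
$$\dot y=p(y)\,g-g_-,\qquad p=\frac{w_+}{w_++w_-},\qquad g=g_++g_-, \tag{5}$$
with stopping at any finite endpoint. We have $0\le p\le1$ and $|\dot y|\le g$. The derivative
$$\frac{dp}{dy}=\frac{w_+'w_--w_+w_-'}{w_++w_-}$$
is bounded in modulus by a constant $L$ and has the sign of $(w_+/w_-)'$. Under (2), the range of $y$ is compact. The working range becomes $[y_L,y_H]$. We call a time integral of $g_\pm$ a *dose*.

The substitution $x\to1-x$, $V\to-V$ preserves the device type. We may therefore assume $\alpha=\alpha_+$.

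Let $\varepsilon_0=\min(\theta_+,\theta_-,\frac12-\theta_+,\frac12-\theta_-)$ and $0<\varepsilon\le\varepsilon_0$. A *rectangle pulse* holds a set $A$ of rows at $\pm\theta_\pm$, holds a set $B$ of columns at $\mp\varepsilon$, and grounds the other lines. Only the cells in $A\times B$ move. Their dose rate is $\gamma_\pm(\varepsilon)$, and the total power satisfies
$$P\lesssim N|A|+N|B|\varepsilon^2. \tag{6}$$
A *row pulse* holds the rows in $A$ at $\pm(\theta_\pm+\varepsilon_0)$ and grounds everything else. Its power is $O(N|A|)$. A row pulse on all rows is called *global*.

### B. Contracting devices

A negative global pulse of bounded duration moves all states from $J$ into $[0,x_L]$, at a cost $O(N^2)$. Since $w_+>0$ on $[0,x_H]$, each cell then reaches its target after a positive dose $m_{ij}\le C$.

*1) The case $\alpha<2$.* Select one row at a time, and release each column when its cell has received the required dose. For $\varepsilon\ge\varepsilon_0N^{-1/2}$, this takes time $O(N\varepsilon^{-\alpha})$. By (6), the heat is $O(N^3\varepsilon^{2-\alpha})$. For $T\ge CN$ with $C$ large, the choice
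$$\varepsilon=\varepsilon_0\max\{N^{-1/2},(CN/T)^{1/\alpha}\}$$
meets the deadline and gives $Q\lesssim N^2q$.

*2) The case $\alpha\ge2$.* Set $\varepsilon=\varepsilon_0$ and, as in [12], divide the rows into $\lceil N/r\rceil$ groups of at most $r$ rows. Within a group, put $A_j(s)=\{i:m_{ij}>s\}$. These sets are piecewise constant in $s\in[0,C]$.

For each interval of constancy and each subset $A$ of the group, pulse the rectangle $A\times\{j:A_j(s)=A\}$ with a dose equal to the length of the interval. Every cell receives exactly $m_{ij}$. For fixed $s$, the column sets are disjoint. Thus the time is $O(2^rN)$, and (6) gives
$$Q\lesssim \frac Nr\,(2^rrN+N^2).$$
For $T\ge CN$, take $r=\lfloor\frac12\log_2\min(N,T/N)\rfloor$. The deadline is met, and $Q\lesssim N^3/r\asymp N^2q$.

### C. Neutral devices

Near $J$, the function $p$ is constant, so displacements of $y$ add. For any real $r\times N$ matrix $F$, averaging over random signs $a_i$ and using Khintchine's inequality gives [13]
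$$\max_{a_i,b_j=\pm1}a^{\mathsf T}Fb\ \ge\ \mathbb E\sum_j\Big|\sum_i a_iF_{ij}\Big|\ \gtrsim\ r^{-1/2}\sum_{i,j}|F_{ij}|.$$
By convex separation, every $r\times N$ matrix with entries bounded by $y_H-y_L$ lies in $C\sqrt r$ times the convex hull of the matrices $ab^{\mathsf T}$. Each $ab^{\mathsf T}$ is a signed sum of at most four rectangles. The required displacement of $r$ rows is therefore a finite sum of rectangle displacements of total magnitude $O(\sqrt r)$.

Produce the positive displacements by rectangle pulses with $\varepsilon=\varepsilon_0\sqrt{r/N}$. To produce a negative displacement on $A\times B$, apply a negative row pulse to $A$ and cancel it on $A\times B^c$ by a positive rectangle pulse. The power is always $O(Nr)$, and a unit displacement takes time $O(\varepsilon^{-\alpha})$.

The states must remain in the region where $p$ is constant. To ensure this, divide all durations by a large integer $m$ and repeat the sequence $m$ times. Each state then stays within $O(\sqrt r/m)$ of the segment joining its initial and target values. The final state is exact.

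Treating $\lceil N/r\rceil$ groups in turn, we obtain
$$\text{time}\lesssim\sqrt N\,(N/r)^{(1+\alpha)/2},\qquad Q\lesssim N^{5/2}(r/N)^{(1-\alpha)/2}.$$
Let $T\ge C\sqrt N$. For $\alpha\ge1$, take $r=N$. For $\alpha<1$, take $r=\max\{1,\lceil N(C\sqrt N/T)^{2/(1+\alpha)}\rceil\}$. In both cases the deadline is met and $Q\lesssim N^2q$.

### D. Amplifying devices

Here we write a faint copy of the pattern and then amplify it in all cells at once.

For $y\in[y_L,y_H]$, a short positive pulse maps $y$ to $y_1>y$ with derivative $p(y_1)/p(y)>1$. A short negative pulse maps $y_1$ to $y_2<y_1$ with derivative $(1-p(y_2))/(1-p(y_1))>1$. Choose the durations so that the composite map $\Phi$ fixes the midpoint $y_*$ of $[y_L,y_H]$. Then $\Phi'\ge\mu>1$ on this interval, so $\Phi^{-1}$ is a contraction of the interval into itself. For some $n=O(\ln N)$, all $n$-fold preimages of targets lie within $O(1/N)$ of $y_*$.

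*1) Erasure.* We first bring all cells within $O(1/N)$ of $y_*$ using global pulses. If $w_-(0)>0$, a negative pulse of bounded duration sends them to $x=0$, and a positive pulse sends them to $y_*$.

If $w_-(0)=0$, then $p=1$ at $x=0$ and $p<1$ in the interior. Hence $p'(y_0)<0$ at some interior point $y_0$. There, the same two-pulse construction gives a contraction of a neighborhood $U$ of $y_0$. A fixed positive pulse maps $x=0$ to $y_0$, and so maps some interval $[0,x_1]$ into $U$. A fixed negative pulse maps $J$ into $[0,x_1]$. After these two pulses, $O(\ln N)$ contraction cycles reduce the spread to $O(1/N)$. One further pulse, whose action is Lipschitz, carries $y_0$ to $y_*$.

*2) Imprinting.* Move each cell to the $n$-fold preimage of its target, row by row, using both polarities and $\varepsilon=\varepsilon_0$. All doses are $O(1/N)$, so the whole array takes time $O(1)$.

*3) Amplification.* Apply $\Phi$ globally $n$ times. Every cell arrives at its target.

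The total time is $O(\ln N)$, and the power is always $O(N^2)$. The three constructions establish the following result.

**Theorem 1.** *For each device type in Table I, large $N$, and $T\ge C\tau_N$, any initial state in $J^{N\times N}$ can be driven exactly to any target in $J^{N\times N}$ by a piecewise constant protocol of duration at most $T$ with $Q\lesssim N^2q(N,T)$.*

## III. Limits on arbitrary protocols

A protocol *writes* a binary pattern if the final state satisfies $x_{ij}\le x_L$ at its zeros and $x_{ij}\ge x_H$ at its ones. We show that a cheap protocol has a short record that determines most of the bits it writes. Cheap protocols can therefore write only a few patterns.

### A. Response of a single device

Define the remaining doses $D^\pm(t)=\int_t^Tg_\pm\,dt'$ and $D=D^++D^-$. Tildes refer to a second trajectory.

**Lemma 1.** *Suppose that $|D^+-\tilde D^+|+|D^--\tilde D^-|\le\delta$ on $[t_0,T]$, where $\delta>0$.*

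*(a) If $y(t_0)=\tilde y(t_0)$, then $|y(T)-\tilde y(T)|\le5\delta\,e^{L(D(t_0)+\tilde D(t_0))}$.*

*(b) If, in addition, $p$ is nonincreasing, then $|y(T)-\tilde y(T)|\le5\delta$.*

*(c) For a contracting device there is a constant $K(\delta)$ such that $D(t_0)\ge K(\delta)$ implies $|y(T)-\tilde y(T)|\le6\delta$, for any states at $t_0$.*

*Proof.* Put $\Delta=y-\tilde y$. For (a) and (b), assume by symmetry that $\Delta(T)>\delta$, and work after the last time at which $\Delta=\delta$. Let $\bar p$ be the mean of $p$ over $[\tilde y,y]$. Define
$$G=(\bar p-p(y))\,g+(p(\tilde y)-\bar p)\,\tilde g,$$
and let $G^*$ be the same expression with both brackets replaced by their moduli. Since $y>\tilde y$, stopping at an endpoint can only decrease $\dot\Delta$. Thus
$$\dot\Delta\le\bar p\,(g-\tilde g)-(g_--\tilde g_-)-G.$$
Moreover,
$$\Big|\frac{d\bar p}{dt}\Big|=\frac{\big|(p(y)-\bar p)\dot y+(\bar p-p(\tilde y))\dot{\tilde y}\big|}{\Delta}\le\frac{G^*}{\Delta}.$$
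The quantity $E=\Delta+\bar p\,(D-\tilde D)-(D^--\tilde D^-)$ therefore satisfies
$$|E-\Delta|\le2\delta,\qquad \dot E\le-G+\delta G^*/\Delta\le G^*-G.$$
If $p$ is nonincreasing, then $G=G^*$, which gives (b). In general, $G^*-G\le2G^*\le L\Delta(g+\tilde g)$, and Gronwall's inequality gives (a).

For (c), compare $y$ with the trajectory that has the same input but starts from $\tilde y(t_0)$. Their distance never increases. While it exceeds $\delta$, it decreases at rate at least $\omega g$, where $\omega=\min_s[p(s)-p(s+\delta)]>0$ by compactness. A bounded dose thus reduces it to at most $\delta$. Part (b) completes the proof. ∎

### B. Rounding of the line potentials

Shift the $2N$ potentials so that their mean is zero, and collect them in a vector $z=(u,v)\in[-1,1]^{2N}$. Let $\sigma^2=|z|^2/(2N)\le1$. Since
$$\sum_{i,j}V_{ij}^2=N|z|^2+2\Big(\sum_iu_i\Big)^2\asymp N^2\sigma^2,$$
we have
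$$Q\asymp N^2\int\sigma^2\,dt. \tag{7}$$

Delete all instants at which no cell is beyond a threshold. This preserves the final state and increases neither time nor heat. We call the resulting protocol *reduced*. At each remaining instant some line has $|z_\nu|\ge\theta/2$, where $\theta=\min\theta_\pm$. Hence
$$\sigma^2\gtrsim1/N. \tag{8}$$

For each level $\ell=0,1,\dots$, we round the squares of the potentials:
$$k^\ell_\nu=\operatorname{sign}(z_\nu)\lfloor4^\ell z_\nu^2\rfloor,\qquad z_\nu^\ell=\operatorname{sign}(z_\nu)\,2^{-\ell}|k_\nu^\ell|^{1/2}.$$
The integer vector $k^\ell$ determines $z^0,\dots,z^\ell$. We have $z_\nu^\ell=0$ when $|z_\nu|<2^{-\ell}$, and $|z_\nu-z_\nu^\ell|\le\min(2^{-\ell},4^{-\ell}/|z_\nu|)$. Let $n_\ell$ be the number of nonzero entries of $k^\ell$. Summing, for each line, over the levels with $4^{-\ell}\le z_\nu^2$ gives
$$\sum_{\ell\ge1}4^\ell(z_\nu^\ell-z_\nu^{\ell-1})^2\lesssim1, \tag{9}$$
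$$\sum_{\ell\ge0}4^{-\ell}\Big[n_\ell+\sum_\nu\ln(1+|k_\nu^\ell|)\Big]\lesssim N\sigma^2. \tag{10}$$

To the pair $(\ell,k^\ell)$ we assign the description length
$$\Lambda_\ell=10\Big[\ln N+\ell+n_\ell\ln\frac{2eN}{n_\ell}+\sum_\nu\ln(1+|k^\ell_\nu|)\Big], \tag{11}$$
where the third term is zero if $n_\ell=0$. Let $\psi(s)=s\ln(e/s)$ for $s\le1$ and $\psi(s)=\ln(es)$ for $s\ge1$. The bound $n_\ell\le2N\min(1,4^\ell\sigma^2)$ and Jensen's inequality give
$$\Lambda_\ell\lesssim\ln N+\ell+N\psi(4^\ell\sigma^2). \tag{12}$$
It follows that
$$\sum_\ell2^{-\beta\ell}\Lambda_\ell\lesssim
\begin{cases}N\sigma^\beta,&0<\beta<2,\\ N\sigma^2\ln(e/\sigma^2),&\beta=2.\end{cases} \tag{13}$$
For $\beta<2$, this follows from (12), because $s^{-\beta/2}\psi(s)$ has a bounded sum along any geometric progression of ratio 4. For $\beta=2$, use (10) and the inequality $n\ln(2eN/n)\le n\ln(1/\sigma^2)+2N\sigma^2$. In both cases, (8) absorbs the term $\ln N$.

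### C. Expansion of the switching rates

Set
$$\beta=\begin{cases}\min(\alpha,1),&\text{amplifying},\\ \min(2\alpha,2),&\text{neutral},\\ \min(\alpha,2),&\text{contracting}.\end{cases}$$
Put $\varphi(\sigma)=\sigma^\beta$, except for contracting devices with $\alpha\ge2$, where $\varphi(\sigma)=\sigma^2\ln(e/\sigma^2)$. In all cases $\sigma^2\le\varphi\le1$.

We shall expand the rates in terms $H^\pm_{\ell,ij}$ that depend only on $(\ell,k^\ell)$. We shall also choose weights $\pi_\ell>0$ such that
$$\sum_\ell\pi_\ell\Lambda_\ell\lesssim N\varphi(\sigma) \tag{14}$$
and such that $W_{ij}=\sum_{\pm,\ell}(H^\pm_{\ell,ij})^2/\pi_\ell$ satisfies
$$\begin{aligned}
N^{-2}\textstyle\sum_{i,j}W_{ij}&\lesssim\sigma^2&&\text{(amplifying, neutral)},\\
W_{ij}&\lesssim g(V_{ij})&&\text{(contracting)}.
\end{aligned} \tag{15}$$

*1) All cases except neutral devices with $\alpha\ge1$.* Take $\pi_\ell=2^{-\beta\ell}$, so that (14) is (13).

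Fix a cell and a polarity. Let $d=\pm V_{ij}-\theta_\pm$, and let $d_\ell$ be the same quantity computed from $z^\ell$. Then $|d_\ell-d|\le2^{1-\ell}$. Define $\Gamma_\ell=\gamma_\pm(d_\ell)$ if $d_\ell\ge2^{2-\ell}$, and $\Gamma_\ell=0$ otherwise. With $\Gamma_{-1}=0$, the terms $H_\ell=\Gamma_\ell-\Gamma_{\ell-1}$ sum to $g_\pm(V_{ij})$.

If $d\le0$, all terms vanish. If $d>0$, there are three ranges of levels:

- For $2^{-\ell}>d/2$, we have $H_\ell=0$.
- For the at most three levels with $d/12<2^{-\ell}\le d/2$, we have $|H_\ell|\lesssim d^{\alpha_\pm}$.
- For $2^{-\ell}\le d/12$, neither $\Gamma_\ell$ nor $\Gamma_{\ell-1}$ is cut off, and (3) gives $|H_\ell|\lesssim d^{\alpha_\pm-1}|d_\ell-d_{\ell-1}|$.

In the last range, $2^{\beta\ell}\le4^\ell d^{2-\beta}$. Using (9), we obtain
$$\sum_\ell2^{\beta\ell}H_\ell^2\lesssim d^{2\alpha_\pm-\beta}.$$
Since $\beta\le2\alpha_\pm$ and $|V_{ij}|\ge\theta$, this is $O(V_{ij}^2)$. For contracting devices, $\beta\le\alpha_\pm$, so it is $O(g_\pm(V_{ij}))$. This proves (15).

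*2) Neutral devices with $\alpha\ge1$.* The preceding expansion would lose a logarithm here. We avoid the loss by separating the terms that involve only one line:
$$g_\pm(u-v)=g_\pm(u)+g_\pm(-v)+h_\pm(u,v). \tag{16}$$
The function $h_\pm$ is Lipschitz. It vanishes if $u=0$, if $v=0$, or if $|u|,|v|\le\theta/2$. Expand it in the terms
$$H^\pm_{\ell,ij}=h_\pm(u_i^\ell,v_j^\ell)-h_\pm(u_i^{\ell-1},v_j^{\ell-1}),\qquad z^{-1}=0.$$
Each term is $O(2^{-\ell})$. Only $O(N\sigma^2)$ lines exceed $\theta/2$ in modulus, so only $O(N\sigma^2n_\ell)$ cells have a nonzero term at level $\ell$.

Let $\bar\sigma$ be $\sigma$ rounded up to a power of two, and take $\pi_\ell=\bar\sigma\min(\bar\sigma,2^{-\ell})$. By (10),
$$\sum_{i,j}W_{ij}\lesssim N\sigma^2\Big[\sigma^{-2}\sum_\ell4^{-\ell}n_\ell+\frac N\sigma\sum_{2^{-\ell}<\bar\sigma}2^{-\ell}\Big]\lesssim N^2\sigma^2.$$
With $s_\ell=4^\ell\sigma^2$, Eqs. (8) and (12) give
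$$\sum_\ell\pi_\ell\Lambda_\ell\lesssim\sigma^2\ln^2N+N\sigma^2\sum_\ell\min(1,s_\ell^{-1/2})\,\psi(s_\ell)\lesssim N\sigma^2.$$
Thus (14) and (15) hold in this case too.

### D. Number of writable patterns

Fix an initial state and two numbers $S,Z\ge1$. Consider all reduced protocols satisfying
$$\int\sigma^2dt\le S,\qquad\int\varphi(\sigma)\,dt\le Z. \tag{17}$$
For a small constant $c_0\le1$ to be chosen, assume that
$$\begin{aligned}
S&\le c_0\ln N&&\text{(amplifying)},\\
SZ&\le c_0N&&\text{(neutral)},\\
Z&\le c_0N&&\text{(contracting)}.
\end{aligned} \tag{18}$$
By (8), these protocols have duration $O(N^2)$. For large $N$, extend them by zero voltages to the common end time $N^3$, and introduce a time grid of step $1/N$.

Let $\delta=N^{-\beta/8}$ for amplifying devices and $\delta=(y_H-y_L)/20$ otherwise. For contracting devices, let $K=K(3\delta)$ be as in Lemma 1, and let $t_{ij}$ be the first time at which $D_{ij}(t)\le K$. For the other types, put $t_{ij}=0$.

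*1) Sampling.* Fix a protocol. Independently for each $\ell$, mark instants of its unextended part by a Poisson process of intensity $\lambda\pi_\ell(t)$. Here $\lambda=C_1K/\delta^2$ for contracting devices and $\lambda=C_1S/\delta^2$ otherwise. Define
$$\hat D^\pm_{ij}(t)=\sum_{\text{marks }(s,\ell):\ s\ge t}\frac{H^\pm_{\ell,ij}(s)}{\lambda\pi_\ell(s)}.$$
Its expectation is $D^\pm_{ij}(t)$, or the $h_\pm$ part of this dose when (16) is used. Its deviation from the expectation is a martingale in reversed time. Doob's inequality gives
$$\sum_\pm\mathbb E\sup_{t\ge t_{ij}}\big|\hat D^\pm_{ij}-\mathbb E\hat D^\pm_{ij}\big|^2\le\frac4\lambda\int_{t_{ij}}^{N^3}W_{ij}\,dt.$$
By (15), the average of the right side over the cells is $O(\delta^2/C_1)$.

Call a cell *bad* if the two absolute deviations sum to more than $\delta/2$ at some $t\ge t_{ij}$. For a large constant $C_1$, the expected fraction of bad cells is at most $1/120$. By (14), the expected total length (11) of the marks is $O(\lambda N\int\varphi\,dt)$. Markov's inequality now provides a realization with at most $N^2/40$ bad cells and total length $O(\lambda N\int\varphi\,dt)$. Fix such a realization.

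For neutral and contracting devices, (18) bounds this length by $Cc_0N^2$, with $C$ independent of $c_0$. For amplifying devices, (8) gives $\int\varphi\,dt\lesssim SN^{1-\beta/2}$. The length is then $O(S^2N^{2-\beta/4})=o(N^2)$.

For amplifying devices, we also call a cell bad if $D_{ij}(0)>C_2S$. Since $g(V)\lesssim V^2$, this adds at most $N^2/40$ cells when $C_2$ is large.

*2) Records.* For each mark, record its time rounded down to the grid, together with $\bar\sigma$, $\ell$, and $k^\ell$. The resulting list determines every $\hat D^\pm_{ij}$ at the grid times.

There are at most $N^5$ choices of the time and $\bar\sigma$. Also, $\binom{2N}{n}\le(2eN/n)^n$ and $\sum_{k\ne0}(1+|k|)^{-10}\le1$. Hence the sum of $e^{-\Lambda}$ over all possible entries is at most $1/2$. The corresponding sum over finite lists is at most 2, so at most $2e^b$ lists have total length at most $b$.

When (16) is used, we also record the $4N$ nonincreasing functions $\int_t^{N^3}g_\pm(u_i)\,dt'$ and $\int_t^{N^3}g_\pm(-v_j)\,dt'$ on the grid, rounded down to multiples of $\delta/8$. Their initial values sum to $O(N\int\sigma^2dt)=O(N^{3/2})$, because $\int\sigma^2dt\le\sqrt{SZ}$. Listing their unit steps shows that there are $e^{O(N^{3/2}\ln N)}$ possibilities. The added error in each cell is at most $\delta/2$.

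Thus, for small $c_0$ and large $N$, there are at most $2^{N^2/4}$ records. In a cell that is not bad, the record determines the two doses with total error at most $\delta$ at all grid times $t\ge t_{ij}$.

*3) Comparison.* Take two protocols with the same record. At least $9N^2/10$ cells are bad for neither. In such a cell, put $t_0=\max(t_{ij},\tilde t_{ij})$. The total dose difference for $t\ge t_0$ is at most $2\delta+O(1/N)\le3\delta$. We apply Lemma 1 to bound the difference of the final values of $y$:

- For amplifying devices, part (a) gives $15\delta e^{2LC_2S}$, which tends to zero when $c_0$ is small.
- For neutral devices, part (b) gives $15\delta$.
- For contracting devices, either $t_0=0$ or one of the remaining doses at $t_0$ equals $K$. Part (b) or (c) gives $18\delta$.

Each bound is below $y_H-y_L$, so the protocols cannot write opposite bits in this cell. Patterns with the same record therefore lie in a Hamming ball of radius $N^2/10$. Such a ball contains at most $2^{N^2/2}$ patterns. Multiplying by the number of records, we obtain the following theorem.

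**Theorem 2.** *There is a constant $c_0>0$ with the following property for large $N$. If $S,Z\ge1$ satisfy (18), then the reduced protocols obeying (17) write at most $2^{3N^2/4}$ of the $2^{N^2}$ binary patterns from any fixed initial state in $J^{N\times N}$.*

## IV. Minimal Joule losses

### A. Losses within a given interval of time

Suppose that protocols with heat at most $Q$ and duration at most $T$ write more than $2^{3N^2/4}$ patterns from one initial state. By Theorem 2, condition (18) must fail for any $S,Z\ge1$ for which all these protocols, once reduced, obey (17).

Since $\sigma^2\le\varphi\le1$, we may first take $S=Z=\max(1,T)$. This gives $T\gtrsim\tau_N$ for each type.

Now let $T\ge C\tau_N$. By (7), we may take $S=\max(1,CQ/N^2)$. For amplifying devices, this immediately gives $S\gtrsim\ln N$.

When $\varphi=\sigma^\beta$, Eq. (8) and Hölder's inequality allow
$$Z=C\min\{SN^{1-\beta/2},\,S^{\beta/2}T^{1-\beta/2}\},$$
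with the second entry omitted for $T=\infty$. For neutral devices, $SZ\gtrsim N$ gives $S\gtrsim\sqrt N$ if $\alpha\ge1$. If $\alpha<1$, it gives
$$S\gtrsim N^{\alpha/2},\qquad S^{1+\alpha}T^{1-\alpha}\gtrsim N.$$
For contracting devices with $\alpha<2$, the condition $Z\gtrsim N$ gives
$$S\gtrsim N^{\alpha/2},\qquad S^{\alpha/2}T^{1-\alpha/2}\gtrsim N.$$

For contracting devices with $\alpha\ge2$, Eq. (8) allows $Z=CS\ln N$, so $S\gtrsim N/\ln N$. For finite $T$, we also use
$$\sigma^2\ln(e/\sigma^2)\le\sigma^2\ln(1/\eta)+\eta,\qquad\eta=\frac{c_0N}{2T}.$$
This allows $Z=S\ln(1/\eta)+c_0N/2$, and hence $S\gtrsim N/\ln(T/N)$.

In every case, $S\gtrsim q(N,T)$. Since $q\to\infty$ with $N$, uniformly in $T$, it follows that $Q\gtrsim N^2q$. Together with Theorem 1, this proves the main result.

**Theorem 3.** *Consider the crossbar model (1)–(4), with an amplifying, neutral, or contracting device on the working range $J$. Let $\tau_N$ and $q$ be as in Table I. There are constants $c,C>0$ such that, for all large $N$, $Q_{opt}(N,T)=\infty$ when $T\le c\tau_N$, and*
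$$c\,N^2q(N,T)\le Q_{opt}(N,T)\le C\,N^2q(N,T)\qquad\text{for } C\tau_N\le T\le\infty.$$
*From each initial state in $J^{N\times N}$, the lower bounds on time and heat each hold for all but a fraction $2^{-N^2/4}$ of binary patterns.*

### B. Devices with linear kinetics

As an example, take $\alpha_\pm=1$.

The model of [1], with $w_\pm=1$, is neutral on every $J$. Its minimal heat is of order $N^{5/2}$ and is reached in the shortest possible order of time, $\sqrt N$. Both quantities improve on row-by-row $V/2$ writing by a factor of order $\sqrt N$. The same holds for the Joglekar window, for which $w_+=w_-$.

The windows $w_+=1-x$ and $w_-=x$ used in [2], [3] are contracting on every $J$, as are Biolek windows. For them,
$$Q_{opt}(N,T)\asymp N^{5/2}+N^4/T,\qquad T\ge CN.$$
The heat falls as $1/T$ until $T\asymp N^{3/2}$. Beyond this point, extra time saves at most a constant factor.

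The windows $w_+=1+x$ and $w_-=2-x$ are amplifying on every $J$. The minimal heat is of order $N^2\ln N$, within a logarithm of the cost of switching $N^2$ isolated devices.

### C. Finite sets of voltage levels

Ref. [1] suggests replacing continuous waveforms by finitely many voltage levels. Suppose that the line potentials come from a finite set independent of $N$. All positive values of $\pm V_{ij}-\theta_\pm$ then exceed some $d_0>0$. We can modify $\gamma_\pm$ on $(0,d_0)$ to be quadratic near zero without changing any such trajectory. Theorem 3 with $\alpha=2$ gives the following statement.

**Corollary.** *With a fixed finite set of line potentials and any $\alpha>0$, the worst-case heat is $\gtrsim N^3/\ln N$ for contracting devices and $\gtrsim N^{5/2}$ for neutral devices.*

For contracting devices with $\alpha<2$ and no deadline, fixed levels thus increase the heat by a factor of at least order $N^{1-\alpha/2}/\ln N$. To reach the optimum, the levels must be adapted to the size of the array.

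## V. Discussion

The three types differ in what happens to data already written. In a contracting device, later pulses erase the effect of earlier ones, so only a bounded final dose matters. In a neutral device, many overlapping pulses can add and cancel. In an amplifying device, global pulses enlarge small differences, and row-by-row addressing is needed only at a very small amplitude.

The exponent $\alpha$ matters because a column potential $\varepsilon$ costs a power proportional to $\varepsilon^2$ and produces a rate proportional to $\varepsilon^\alpha$. The value $\alpha=2$ is already known to be critical for a single device [1], [2]. It remains critical for contracting arrays, while for neutral arrays the critical value is $\alpha=1$.

The results concern an idealized circuit. Wire resistance, capacitive and driver losses, noise, and device variability are excluded. The constants are not optimized and depend on the resistance ratio and on $J$. For amplifying and neutral devices, the protocols require $J$ to lie in the region specified in Sec. I.

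The protocols also make different demands on hardware. Those with small $\varepsilon$ need accurately known thresholds. The neutral protocol uses many short pulses. The amplifying protocol magnifies errors together with the pattern and needs an accuracy of order $1/N$ or better during imprinting. Restrictions on the available waveforms, such as a bandwidth limit, may rule out these protocols, but they leave the lower bounds valid.

## VI. Conclusion

For idealized passive crossbars of threshold-type devices, we have found the order of the shortest writing time and of the minimal Joule heat at every deadline above a constant multiple of that time. These orders are fixed by two properties of a single device: the monotonicity of its window ratio and its threshold exponent. Determining how much of the gain survives wire resistance and device variability is the natural next problem.
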